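\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}

\title{Quadratic Word Equations with a Linear Side:\\
A Short Self-Contained Proof of Polynomial Nielsen Graph Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A word equation is quadratic if no variable has more than two occurrences,
and a side is linear if it repeats no variable. Yonemoto proved that, from
a quadratic equation of size $N$ with a linear side, every equation
reachable by Nielsen transformations is reachable in $O(N^{12})$ steps.
That proof is a reduction to the diameter theorem of Day and Manea for
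regular equations, which rests on a long structural analysis.
We give a short elementary proof that uses no earlier diameter bound and
lowers the exponent from $12$ to $6$. Its core is an induction on pairs of
cyclic words, which places one letter and then deletes it. The induction
can get stuck only when one word is the reversal of the other, and such
pairs are few enough to be kept as additional normal forms.
\end{abstract}

\section{Introduction}\label{sec:introduction}

To solve a word equation $U=V$ is to substitute words for its variables so
that $U$ and $V$ turn into the same word. Solvability is decidable by
Makanin's theorem~\cite{makanin} and lies in PSPACE by
Plandowski's~\cite{plandowski}. A much simpler procedure is available for
\emph{quadratic} equations, where no variable has more than two
occurrences. One repeatedly guesses how the first symbols of the two sides
overlap and rewrites the equation accordingly. These rewritings, the
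Nielsen transformations, never lengthen a quadratic equation, and they can
reach the empty equation exactly when a solution exists. The resulting
\emph{Nielsen graph} may be exponentially large, but a polynomial bound on
its distances is enough to put satisfiability in NP.

\paragraph{Known diameter bounds.}
Call a side \emph{linear} if it repeats no variable, and an equation
\emph{regular} if both sides are linear. For regular equations of size $N$,
Day and Manea~\cite[Theorem~8.11 and its proof]{day_manea} bounded the
distances by $O(N^{11})$ along length-preserving transformations and by
$O(N^{12})$ in general. Yonemoto~\cite[Theorem~1]{yonemoto} extended the
second bound to quadratic equations with a linear side. The extension is
brief because it invokes the first bound. The difficulty therefore lies
in~\cite{day_manea}, where the bound comes out of a long development of
block decompositions and successive normal forms.

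\paragraph{A short proof with a smaller exponent.}
We prove Yonemoto's theorem directly from the definitions, in the following
stronger form. Here $d(E,F)$ is the least number of elementary Nielsen
transformations that lead from $E$ to $F$, counted as in~\cite{yonemoto}.

\begin{theorem}\label{thm:main}
If $E$ is a quadratic word equation of size $N$ whose right side is linear,
then every equation $F$ reachable from $E$ satisfies
\[
 d(E,F)\le(2N+1)(N^5+2N)+2N=O(N^6).
\]
\end{theorem}

The hypotheses pass to all reachable equations, with no increase in size
(Lemma~\ref{lem:potential}). So the same bound holds for every finite
distance in the Nielsen graph of $E$. Regular equations are a special case,
and we obtain a new proof of the diameter theorem of Day and Manea as well;
see Table~\ref{tab:bounds}. We also recover the complexity result
of~\cite{yonemoto}.

\begin{corollary}[\cite{yonemoto}]\label{cor:np}
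It is NP-complete to decide whether a quadratic word equation with a linear
side has a solution.
\end{corollary}

For membership, guess a path of length $O(N^6)$ to the empty equation and
use the criterion recalled in Section~\ref{subsec:paths}. Hardness holds
already for regular equations~\cite{hardness_simple}. The proof of
Theorem~\ref{thm:main} itself depends on no cited result.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}XXll@{}}
\toprule
Equations & Transformations & Earlier bound & This paper\\
\midrule
Regular & Length-preserving & $O(N^{11})$ \cite{day_manea} & $O(N^5)$\\
Regular & All & $O(N^{12})$ \cite{day_manea} & $O(N^6)$\\
Quadratic with a linear side & All & $O(N^{12})$ \cite{yonemoto} & $O(N^6)$\\
\bottomrule
\end{tabularx}
\caption{Upper bounds on the distance from an equation of size $N$ to a
reachable equation. The first row follows from Lemma~\ref{lem:segment},
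and the other two from Theorem~\ref{thm:main}.}
\label{tab:bounds}
\end{table}

\paragraph{Why the proof can be short.}
Known ideas, which we reprove, reduce the theorem to a question about two
cyclic words on the same letters, where a move relocates one arc in each
word. It is delicate to decide which pairs are connected by such moves, and
we never do so. A connected undirected graph has polynomial diameter as
soon as every vertex is within polynomial distance of one of polynomially
many \emph{normal forms}. No paths between the normal forms have to be
constructed.

This leaves room for a greedy induction. We give one letter a prescribed
predecessor in each word, glue it to these predecessors, and continue with
one letter fewer. Three one-move cases show that this succeeds unless the
two words are reversals of each other (Lemma~\ref{lem:place}). We make no
attempt to avoid that outcome. Once a simple invariant is fixed, it can
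occur in only linearly many ways at each level of the induction, and we
declare all of them normal forms (Lemma~\ref{lem:normal}). These two lemmas
take the place of the structural analysis in~\cite{day_manea}.

\paragraph{Related work.}
The potential in Lemma~\ref{lem:potential}, and its use to split a path
into segments, are due to Yonemoto~\cite{yonemoto}. The passage to
equations whose sides are permutations of each other is due to Day and
Manea~\cite{day_manea}, as is the general plan of combining an invariant
with normal forms.

On such equations, length-preserving Nielsen transformations are, up to
reversing the words, the moves that Rauzy~\cite{rauzy} introduced for
interval exchanges. Lemma~\ref{lem:standard} collects three tools from that
theory: Rauzy's standard pairs, a version of Veech's
invariant~\cite{veech}, and Fickenscher's switch
move~\cite[Section~2.4]{fickenscher}, which we extend to arbitrary triples
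of letters. Gluing a letter to a neighbor also appears
in~\cite[Section~2.3]{fickenscher}. The effect of relocating an arc on
predecessors is familiar from sorting by
transpositions~\cite{bafna_pevzner}.

The classes generated by Rauzy's moves were determined by Kontsevich and
Zorich~\cite{kontsevich_zorich} and by
Boissy~\cite{boissy,boissy_labeled}. Combinatorial proofs of the
classification up to renaming of letters are given
in~\cite{fickenscher,demourgues_sportiello}. Our pairs of mutually reversed
words correspond to its hyperelliptic case. In the last of three papers on
this classification, De Mourgues~\cite[Theorem~51]{demourgues} bounds the
diameter by $27n$ for $n$ letters, counting a run of equal moves as one
step. That bound is sharper than our Lemma~\ref{lem:rotation}, but it is
stated up to renaming, whereas Theorem~\ref{thm:main} requires the names to
be kept. We use none of these classification or diameter results. To our
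knowledge, the argument of Lemmas~\ref{lem:place} and~\ref{lem:normal} is
new.

\paragraph{Organization.}
Definitions are collected in Section~\ref{sec:preliminaries}.
Section~\ref{sec:proof} states three lemmas, deduces
Theorem~\ref{thm:main}, and supplies the proofs of the lemmas.
Section~\ref{sec:conclusion} lists some remaining questions.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Words}
The length of a word $W$ is $|W|$, its reversal is $W^{\mathrm{rev}}$, and
the empty word is $\eps$. The words $PQ$ and $QP$ are \emph{conjugate}. The
\emph{cyclic word} $[W]$ is $W$ taken up to conjugacy, so the first letter
of $W$ has the last letter as its predecessor in $[W]$. A word or cyclic
word \emph{lists} a finite set if it contains each element exactly once and
nothing else. Two words are \emph{disjoint} if they have no letter in
common.

\subsection{Word equations}
Fix disjoint sets of \emph{constants} and \emph{variables}. An
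\emph{equation} is an ordered pair $E=(U,V)$ of words over their union, and
its \emph{size} is $|E|=|U|+|V|$. A \emph{solution} replaces each variable
by a possibly empty word of constants and makes the two sides equal.
A variable is \emph{shared} if it has exactly one occurrence in $U$ and
exactly one in $V$. A \emph{permutation pair} on $n$ letters is an equation
whose two sides list the same set of $n\ge1$ variables.

\subsection{Nielsen transformations}
The rules are those of~\cite{yonemoto}, which follow~\cite{lin_majumdar}.
Each application counts as one step.
\begin{enumerate}
\item \textbf{Erasure.} Choose a variable that begins one of the sides, and
delete all of its occurrences.
\item \textbf{Cancellation.} If the sides begin with the same symbol,
delete this first symbol from both.
\item \textbf{Extension of $x$.} If one side begins with a variable $x$ and
the other with a symbol $y\ne x$, replace $x$ by $yx$ everywhere, and then
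delete the initial $y$ from both sides.
\end{enumerate}
An extension of a shared variable is a \emph{shared extension}. Up to
exchanging the sides, it has the form
\begin{equation}\label{eq:shared}
 (xL,\ yPxR)\ \to\ (xL,\ PyxR).
\end{equation}
Accordingly, if $x$ is shared in $H=(xL,PxR)$ or $H=(PxR,xL)$, a
\emph{rotation} with \emph{pivot} $x$ replaces $P$ by any of its
conjugates. By~\eqref{eq:shared}, a rotation can be carried out by at most
$|H|$ shared extensions. It is undone by another rotation, so rotations
define an undirected graph on equations, the \emph{rotation graph}.

\subsection{Paths and acceptance}\label{subsec:paths}
The \emph{Nielsen graph} of $E$ consists of the equations reachable from
$E$, with one directed edge per step. Equations that differ by a renaming
or by an exchange of sides are different vertices. We write $d(E,F)$ for
the directed distance. A quadratic equation has a solution if and only if
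it can reach $(\eps,\eps)$~\cite[Proposition~1]{lin_majumdar}. This
criterion is needed only for Corollary~\ref{cor:np}.

\section{Proof of the main theorem}\label{sec:proof}

\subsection{Proof outline}
The first lemma, due to Yonemoto, says that all but a few steps of a path
are shared extensions.

\begin{lemma}\label{lem:potential}
Consider a path that starts at a quadratic equation of size $N$ with a
linear right side. Every equation on it is quadratic, has a linear right
side, and has size at most $N$. At most $2N$ of its steps are not shared
extensions.
\end{lemma}

Its proof is in Section~\ref{subsec:potential}. The second lemma carries
the real difficulty and occupies Sections~\ref{subsec:cyclic}
and~\ref{subsec:rotation}.

\begin{lemma}\label{lem:rotation}
If two permutation pairs on $n$ letters are connected by rotations, then
they are connected by at most $16n^4$ rotations.
\end{lemma}

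The third lemma transfers this bound to arbitrary equations. We derive it
from the second in Section~\ref{subsec:blocks}.

\begin{lemma}\label{lem:segment}
If an equation $H$ reaches an equation $K$ by shared extensions, then it
does so by at most $|H|^5+2|H|$ shared extensions.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:potential}, a path from $E$ to $F$ consists of at most
$2N+1$ segments of shared extensions and at most $2N$ other steps, and all
its equations have size at most $N$. By Lemma~\ref{lem:segment}, the
endpoints of each segment can be joined in at most $N^5+2N$ steps. Adding
these lengths gives the bound.
\end{proof}

\subsection{Counting the other steps}\label{subsec:potential}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $(L,R)$ be quadratic with $R$ linear, and put $\Phi=|L|+2|R|$. Erasure
and cancellation only delete symbols. They keep the occurrence
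restrictions and decrease both the size and $\Phi$.

Now extend a variable $x$ that has $\ell$ occurrences in $L$ and $r$ in
$R$, so that $\ell+r\le2$ and $r\le1$. The numbers of occurrences of the
inserted symbol $y$ on the two sides change by $\ell-1$ and $r-1$, and no
other count changes. Neither the total count of $y$ nor its count on the
right increases. So the restrictions persist and the size does not grow.
The change in $\Phi$ is $(\ell+r)+r-3\le0$, with equality only if
$\ell=r=1$. Since $\Phi$ is a nonnegative integer and is initially at most
$2N$, the lemma follows.
\end{proof}

\subsection{From equations to permutation pairs}\label{subsec:blocks}
The point of this reduction is that every other symbol travels with the
nearest shared variable to its left.

\begin{proof}[Proof of Lemma~\ref{lem:segment}]
A shared extension only permutes one side, so the set of shared variables
stays the same along the path. Let $n\le|H|/2$ be their number. Divide the
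path into maximal runs that extend the same variable.
By~\eqref{eq:shared}, each run is a rotation. It suffices to join $H$ to
$K$ by at most $16n^4+2\le|H|^4+2$ rotations, so we may assume that there
are more than two runs.

Between two consecutive runs, both sides begin with shared variables,
namely the two pivots. Let $H'$ be the equation after the first run and
$K'$ the equation before the last. Cut both sides of $H'$ just before each
shared variable. Let $f(x)$ and $g(x)$ be the left and right pieces that
begin with $x$, and extend $f$ and $g$ to morphisms. Then $H'$ is the image
of a permutation pair under the map $(T,T')\mapsto(f(T),g(T'))$.

If $T'=PxR$, the prefix of $g(T')$ before $x$ is $g(P)$. For $P\ne\eps$,
the conjugates of $g(P)$ that begin with a shared variable are exactly the
images of the conjugates of $P$. The same holds for $f$. Hence every
rotation of a permutation pair maps to a rotation, and the runs from $H'$
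to $K'$ are images of rotations of permutation pairs. By
Lemma~\ref{lem:rotation}, these runs can be replaced by at most $16n^4$
rotations.
\end{proof}

\subsection{Normal forms for cyclic pairs}\label{subsec:cyclic}
A \emph{cyclic pair} $(S,S')$ consists of two cyclic words that list the
same set. It is a \emph{mirror pair} if $S'$ is the reversal of $S$. The
\emph{link} of a letter is the pair $(p,p')$ of its predecessors in $S$ and
in $S'$, and the \emph{type} of $(S,S')$ is the set of all links. Every
letter is the first entry of exactly one link and the second entry of
exactly one link.

Suppose that distinct letters $a,b,c$ occur in this cyclic order in both
words. The \emph{shift} $(a,b,c)$ takes, in each word, the arc that starts
at $a$ and stops just before $b$, and moves it to just before $c$:
\[
 [ABC]\ \mapsto\ [BAC],\qquad
 \text{where $A,B,C$ begin with $a,b,c$, respectively.}
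\]
The arcs may be different in the two words. Permuting the triple cyclically
gives the same shift. The shift passes the link of $a$ to $b$, that of $b$
to $c$, and that of $c$ to $a$, and leaves the other links in place. Thus
it preserves the type. Its result is never a mirror pair, because $b,a,c$
then occur in this cyclic order in both words.

\begin{lemma}\label{lem:place}
Let $(S,S')$ be a cyclic pair of type $\Lambda$ on $n\ge3$ letters that is
not a mirror pair. Let $x$ be a letter, and assume that either
$(x,x)\in\Lambda$ or no link has equal entries. Let $(p,p')\in\Lambda$ with
$p\ne x$ and $p'\ne x$. Then at most $n$ shifts suffice to make $(p,p')$
the link of $x$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:place}]
Let $w$ be the letter whose link is currently $(p,p')$. Assume $w\ne x$,
and write
\[
 S=[x\,P\,w\,Q],\qquad S'=[x\,P'\,w\,Q'].
\]
The words $P$ and $P'$ are nonempty, since $p,p'\ne x$. If they have a
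common letter $v$, the shift $(x,v,w)$ passes the link to $x$, and we are
done.

Suppose that $P$ and $P'$ are disjoint. We find a shift that leaves the
link $(p,p')$ with a letter other than $x$ and increases $|P|+|P'|$, where
$P$ and $P'$ always denote the words between $x$ and that letter. This
suffices: disjointness forces $2\le|P|+|P'|\le n-2$, so a common letter
appears after at most $n-3$ such shifts.

By disjointness, every letter of $P$ lies in $Q'$. Also, $x$ has different
successors in $S$ and $S'$. Hence $(x,x)\notin\Lambda$, and no link has
equal entries. In the cases below, $P=P_1qP_2$ for an arbitrary letter $q$
of $P$, and the letter with link $(p,p')$ is underlined.

\medskip
\noindent(i) \emph{Some letter $d$ of $Q$ occurs in $Q'$ after $q$.}
The shift $(d,x,q)$ gives
\begin{align*}
 [x\,P_1\,qP_2\,\underline{w}\,Q_1\,dQ_2]
   &\mapsto[x\,P_1\,dQ_2\,qP_2\,\underline{w}\,Q_1],\\
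 [x\,P'\,\underline{w}\,Q_1'\,qQ_2'\,dQ_3']
   &\mapsto[x\,P'\,\underline{w}\,Q_1'\,dQ_3'\,qQ_2'].
\end{align*}
Thus $P$ grows and $P'$ is unchanged.

\medskip
\noindent(ii) \emph{Some letter $d$ of $Q$ occurs in $Q'$ before $q$.}
The shift $(w,d,q)$ gives
\begin{align*}
 [x\,P_1\,qP_2\,\underline{w}Q_1\,dQ_2]
   &\mapsto[x\,P_1\,wQ_1\,qP_2\,\underline{d}Q_2],\\
 [x\,P'\,\underline{w}Q_1'\,dQ_2'\,qQ_3']
   &\mapsto[x\,P'\,\underline{d}Q_2'\,wQ_1'\,qQ_3'].
\end{align*}
Again $P$ grows and $P'$ is unchanged.

\medskip
\noindent(iii) \emph{The words $Q$ and $Q'$ are disjoint.}
Then $P'$ has the same letters as $Q$, and $P$ has the same letters as
$Q'$. As $(S,S')$ is not a mirror pair, $P'\ne Q^{\mathrm{rev}}$ or
$P\ne(Q')^{\mathrm{rev}}$. By the symmetry between $S$ and $S'$, we may
assume the former. Then $P'$ has a factor $ab$ such that $a$ occurs before
$b$ in $Q$. Write $Q=Q_1aQ_2bQ_3$. Here $Q_2\ne\eps$, since otherwise $b$
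would have the link $(a,a)$. The shift $(a,b,q)$ gives
\begin{align*}
 [x\,P_1\,qP_2\,\underline{w}\,Q_1\,aQ_2\,bQ_3]
   &\mapsto[x\,P_1\,aQ_2\,qP_2\,\underline{w}\,Q_1\,bQ_3],\\
 [x\,P_1'\,a\,bP_2'\,\underline{w}\,Q_1'\,qQ_2']
   &\mapsto[x\,P_1'\,bP_2'\,\underline{w}\,Q_1'\,a\,qQ_2'].
\end{align*}
Thus $P$ gains at least two letters, while $P'$ loses one.
\end{proof}

The letter $x$ and its link can be chosen by looking at the type alone.
This lets us treat all pairs of a given type at once.

\begin{lemma}\label{lem:normal}
For every type $\Lambda$ on $n\ge1$ letters there is a set of at most $n^2$
cyclic pairs, called normal forms, such that every cyclic pair of type
$\Lambda$ reaches one of them in at most $n^2$ shifts.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
We use induction on $n$. For $n\le2$ there is only one cyclic pair on the
given letters. Let $n\ge3$. Fix a letter $x$, with $(x,x)\in\Lambda$ if
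possible. At most two links have $x$ as an entry, so we can also fix
$(p,p')\in\Lambda$ with $p,p'\ne x$.

In a mirror pair $(S,S')$, the link of a letter consists of its predecessor
and its successor in $S$. So $\Lambda$ tells us which letter stands two
places after any given letter in $S$, and the pair is determined by the
successor of $x$. Hence there are at most $n$ mirror pairs of type
$\Lambda$. We declare all of them normal forms.

In any other pair of type $\Lambda$, use Lemma~\ref{lem:place} to give $x$
the link $(p,p')$, and then delete $x$ from both words. The resulting type
$\Lambda'$ is the same for all these pairs: it arises from $\Lambda$ by
removing $(p,p')$ and replacing $x$ by $p$ as a first entry and by $p'$ as
a second entry. By induction, at most $(n-1)^2$ shifts take the smaller
pair to a normal form for $\Lambda'$.

The same shifts can be applied without deleting $x$. A shift cuts the words
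only just before its three letters, so $x$ stays directly after $p$ in the
first word and directly after $p'$ in the second. As our remaining normal
forms we therefore take those for $\Lambda'$, with $x$ inserted in these
two places. The number of normal forms and the number of shifts are each at
most $n+(n-1)^2\le n^2$.
\end{proof}

\subsection{Bounding the rotation distance}\label{subsec:rotation}
Fix a component $\mathcal C$ of the rotation graph on permutation pairs
with $n$ letters. For a pair in $\mathcal C$, let $k\ge1$ be least such
that the two prefixes of length $k$ list the same set. The pivot of a
rotation lies in both prefixes, so the rotation only rearranges one of
them. Thus no rotation increases $k$. As rotations are reversible, $k$ is
constant on $\mathcal C$, and the letters after position $k$ never move.
To prove Lemma~\ref{lem:rotation} we may delete these letters. The case of
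one letter being trivial, we assume from now on that $k=n\ge2$.

The two sides then have different first letters and different last letters.
A rotation never moves a last letter, so throughout $\mathcal C$ the left
side ends with a fixed letter $t$ and the right side with a fixed letter
$s$. A permutation pair of the form $(sWt,\ tW's)$ is \emph{standard}.
With a new letter $\#$, the map
\[
 (sWt,\ tW's)\ \longmapsto\ ([\#W],\ [\#W'])
\]
identifies the standard pairs with the cyclic pairs on a set of $n-1$
letters. We use this bijection to speak of types and shifts of standard
pairs.

\begin{lemma}\label{lem:standard}
Under these assumptions, the following hold.
\begin{enumerate}
\item[(1)] Every pair in $\mathcal C$ is within $n$ rotations of a standard
pair.
\item[(2)] All standard pairs in $\mathcal C$ have the same type.
\item[(3)] Every shift of a standard pair can be carried out by at most
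eight rotations.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
(1) Suppose that the first letter $x$ of one side $T$ has position $j<n$ in
the other side $T'$. Since $k=n$, one of the first $j$ letters of $T'$, say
$y$, has position greater than $j$ in $T$. As $y\ne x$, a rotation with
pivot $x$ brings $y$ to the front of $T'$. Repeat with the sides exchanged
and with this larger position in place of $j$. After fewer than $n$
rotations, the first letter of one side is the last letter of the other.
One more rotation, with this letter as pivot, makes the pair standard.

\medskip
\noindent(2) Let $(T,T')\in\mathcal C$ have first letters $x$ and $y$,
respectively, and let $\pi$ and $\pi'$ give the predecessors in $T$ and
$T'$. Put
\[
 I=\{(\pi(c),\pi'(c)):c\ne x,y\}\cup\{(\pi(y),\pi'(x))\}.
\]
Write $T'=PxR$. The letter $\pi'(x)$ is the predecessor of $y$ in the
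cyclic word $[P]$. So $I$ can also be described as follows: for each
$c\ne x$, it pairs the predecessor of $c$ in $T$ with the predecessor of
$c$ in $[P]$ or in $xR$, whichever contains $c$. A rotation with pivot $x$
changes none of $T$, $[P]$ and $xR$, and hence preserves $I$. Rotations
with pivot $y$ are symmetric, so $I$ is constant on $\mathcal C$.

For a standard pair we have $x=s$ and $y=t$. Renaming both $s$ and $t$ to
$\#$ turns $I$ into the type, with $(\pi(t),\pi'(s))$ becoming the link
of~$\#$.

\medskip
\noindent(3) A shift involving $\#$ can be written as $(\#,b,c)$. Let
$W=DBC$ and $W'=D'B'C'$, where $B,B'$ begin with $b$ and $C,C'$ begin with
$c$. The shift turns these words into $DCB$ and $D'C'B'$. Four rotations,
with the pivots shown, do the same:
\begin{align*}
 (sDBCt,\ tD'B'C's)
 &\xrightarrow{\ t\ }(CsDBt,\ tD'B'C's)
  \xrightarrow{\ c\ }(CsDBt,\ B'tD'C's)\\
 &\xrightarrow{\ b\ }(sDCBt,\ B'tD'C's)
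  \xrightarrow{\ s\ }(sDCBt,\ tD'C'B's).
\end{align*}

Now let $(a,b,c)$ be a shift not involving $\#$. In each of the two cyclic
words, $\#$ lies in just one of the three arcs. After permuting the triple
cyclically, we may assume that the arc from $a$ to $b$ contains $\#$ in
neither word. Then each of $W,W'$ has the form $DABC$ or $DCAB$, where
$A,B,C$ begin with $a,b,c$. The shifts $(\#,a,b)$ and $(\#,c,a)$ apply in
succession to either form:
\[
 DABC\mapsto DBCA\mapsto DBAC,\qquad
 DCAB\mapsto DCBA\mapsto DACB.
\]
In both cases $A$ has moved to just before $c$. This is the shift
$(a,b,c)$, and it has taken eight rotations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rotation}]
Apply Lemma~\ref{lem:normal} to the common type of the standard pairs in
$\mathcal C$, and regard its at most $(n-1)^2$ normal forms as standard
pairs. By Lemma~\ref{lem:standard}, we can assign to each vertex of
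$\mathcal C$ a normal form within $\rho=n+8(n-1)^2<8n^2$ rotations of it.
The rotation graph is undirected, so two vertices with the same normal form
are at distance at most $2\rho$. A shortest path therefore contains at most
$2\rho+1\le16n^2$ vertices with any given normal form, and at most $16n^4$
vertices altogether.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

For a quadratic equation of size $N$ with a linear side, all finite
distances in the Nielsen graph are $O(N^6)$. The proof needs no description
of the connected components of the rotation graph. It uses one invariant,
one way to place a letter, and a count of the pairs on which placing a
letter fails.

We have not tried to optimize the exponent. The result of De
Mourgues~\cite{demourgues} suggests asking whether
Lemma~\ref{lem:rotation} holds with $O(n)$ rotations. Our reduction would
then give $O(N^3)$ in Theorem~\ref{thm:main}.

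Linearity of a side enters only through Lemma~\ref{lem:potential}. When
both sides repeat variables, Lemma~\ref{lem:segment} still applies, but we
have no bound on the number of other steps. It would be interesting to know
whether an induction like that of Section~\ref{subsec:cyclic} can handle
those steps too. A polynomial bound there would put all quadratic word
equations in NP.

\section*{AI Usage Disclosure}
This paper, including its proofs, was written by Claude, an AI system. The
proofs do not rely on computation and have not been machine-checked.

\end{document}
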